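# A Sharp s/2 Budget Threshold for High-Rank Spectral Intervention on Time-Varying Networks, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an epidemic on an $n$-node network that changes over $s$ time steps. How much extra budget does an efficient algorithm need to compete with the best intervention? Li, Eliassi-Rad, and Zhang (2023) propose lowering edge weights, within a budget, to minimize the sum of the top $r$ squared singular values of the product of the $s$ weight matrices. They state that a Frank–Wolfe method reaches the global optimum. We give a two-node counterexample and then bound what any efficient method can achieve.

Fix $s\ge3$ and assume the Unique Games Conjecture. With any budget factor below $s/2$, approximating the objective within some fixed power of $n$ is NP-hard at every rank $r\ge n^{\Omega(1)}$, even on unweighted, undirected snapshots. With any factor above $s/2$, an $O(\min\{r,n/r\})$-approximation takes polynomial time. Thus $s/2$ is the exact threshold for constant-factor approximation when $r=\Omega(n)$. Under the same conjecture, two further results hold at every rank when weights are written in binary. For $s\ge6$, a budget factor below $\lfloor s/3\rfloor$ does not permit even an exponential approximation. For node-level interventions, the threshold for polynomial-factor approximation is exactly $(s+1)/2$.

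## 1 Introduction

A spreading process on a changing network can be described by nonnegative matrices $W^{(1)},\dots,W^{(s)}$, which we call snapshots. Its growth is governed by a product of one matrix per time step [17]. Li, Eliassi-Rad, and Zhang [10] therefore spend a budget $B$ on edge-weight reductions so as to minimize the top $r$ squared singular values of the product. For one snapshot this problem is convex, and they solve it with a Frank–Wolfe method driven by edge centrality scores. They state that its $O(1/T)$ convergence to the global optimum carries over to several snapshots [10, Section 3.3 and Appendix A.2].

However, the objective is not jointly convex in the snapshots, and Section 2 gives a small instance on which that statement fails. This raises the question of which guarantee can take its place. We allow an algorithm to spend $\alpha B$ and compare it with the best intervention of cost $B$. How large must $\alpha$ be?

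Our main result is that the answer at high rank is exactly $s/2$. The table lists our bounds. The number $s$ is fixed, and every hardness entry assumes the Unique Games Conjecture (UGC).

| Intervention | Rank | NP-hard to achieve | Budget factor that suffices for ratio $O(\min\{r,n/r\})$ |
|---|---|---|---|
| Edges, $s\ge3$ (Theorem 3.4) | $r\ge n^{\gamma}$, fixed $\gamma>0$ | $\alpha<s/2$, ratio $n^{c}$ for some $c>0$, on 0/1 snapshots | $\alpha>s/2$ |
| Edges, $s\ge6$ (Theorem 3.6) | any | $\alpha<\lfloor s/3\rfloor$, ratio $2^{n^c}$ for every $c$, weights in binary | $\alpha>s/2$ |
| Nodes, $s\ge2$ (Theorem 3.7) | any | $\alpha<(s+1)/2$, ratio $2^{n^c}$ for every $c$, weights in binary | $\alpha>(s+1)/2$ |

The constant $s/2$ comes from vertex cover in $s$-partite hypergraphs [1, 6, 12]. A path through the snapshots uses one edge from each, so it resembles a hyperedge. The obstacle to a reduction is that paths recombine. Whenever two paths meet at a node, the network also contains the two paths obtained by exchanging their tails. In an unweighted network, these unintended paths weigh as much as the intended ones, and they can be far more numerous.

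We let the singular values tell the two kinds apart. Our nodes are low-degree polynomials over a finite field. A sequence of edge types that is not a hyperedge spreads its mass uniformly and contributes a single singular value. A sequence that is a hyperedge nearly preserves the value of the polynomial at one point, and this produces polynomially many large singular values. Each edge type is also an expander, which ensures that partial reductions cannot substantially undercut a vertex cover. The resulting reduction is unconditional and applies to every bounded-degree $s$-partite hypergraph.

**Organization.** Section 2 defines the problem and gives the counterexample. Section 3 develops the reduction, the matching upper bound, and the results for small ranks. Sections 4 and 5 discuss earlier work and open questions. Appendix A contains the longer proofs.

## 2 Preliminaries

**Problem setup.** The input consists of nonnegative rational $n\times n$ matrices $W^{(1)},\dots,W^{(s)}$, a budget $B$, and a rank $r\le n$. An *intervention* is a sequence $\mathcal M=(M^{(1)},\dots,M^{(s)})$ with $0\le M^{(t)}\le W^{(t)}$. All inequalities between matrices are entrywise. Writing $\lambda_k$ for the $k$-th largest singular value, let

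$$
\operatorname{cost}(\mathcal M)=\sum_{t,u,v}\big(W^{(t)}_{uv}-M^{(t)}_{uv}\big),\qquad X(\mathcal M)=M^{(1)}\cdots M^{(s)},\qquad f_r(\mathcal M)=\sum_{k=1}^r\lambda_k\big(X(\mathcal M)\big)^2 .
$$

Let $\mathrm{OPT}_r(B)$ be the minimum of $f_r$ at cost at most $B$. This is the time-varying problem of [10]. An *$(\alpha,\rho)$-approximation* is an intervention with cost at most $\alpha B$ and $f_r\le\rho\cdot\mathrm{OPT}_r(B)$. Throughout, $s$ and $\alpha\ge1$ are constants.

A *path* consists of $s$ consecutive edges, the $t$-th from snapshot $t$. Its weight is the product of its edge weights. Each entry of $X$ is the total weight of the paths with given endpoints. The spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$ are both monotone on nonnegative matrices.

Our hard instances are *layered*: the nodes form disjoint layers $0,\dots,s$, and snapshot $t$ leads from layer $t-1$ to layer $t$. For $s\ge2$, adding the reverse of every edge creates no new path, so the snapshots can be made symmetric. If interventions must also be symmetric, we double $B$.

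**Example.** Take $r=1$, $B=2$, and

$$
W^{(1)}=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad W^{(2)}=\begin{pmatrix}40&4\\40&2\end{pmatrix},\qquad W^{(3)}=\begin{pmatrix}1&0\\10&0\end{pmatrix}.
$$

Deleting the first snapshot shows that $\mathrm{OPT}_1(2)=0$. Algorithm 2 of [10] starts from the input. It repeatedly moves toward the intervention that spends the whole budget on the edges with the largest partial derivatives.

Suppose that $M^{(1)}_{11}=M^{(3)}_{11}=y\in[0,1]$ and that no other weight has changed. The only nonzero entry of the product is $X_{11}=40y^2+80y+20$. Its partial derivative is $40y+40$ for each of these two edges, $40y+20$ for $M^{(1)}_{12}$, and at most $10$ for every other edge. Hence the algorithm selects the same two edges in every iteration, whatever its step sizes in $[0,1]$. Its final step finishes deleting them, and it returns objective value $400$. The spectral gap $\lambda_1-\lambda_2$ is at least $20$ throughout, so the gap assumption of [10] is satisfied. The example concerns only the time-varying claim.

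**Vertex cover.** An *$s$-partite hypergraph* $H$ has disjoint vertex sets $T_1,\dots,T_s$, and its hyperedges are tuples in $T_1\times\dots\times T_s$. Its cover number $\tau(H)$ is the least size of a vertex set meeting every hyperedge.

**Complexity assumption.** Appendix A.2 states the form of the UGC [7, 8] that we use. A proof of the conjecture was recently announced [16]. We keep it as an explicit hypothesis.

## 3 The Budget Threshold

We first encode a hypergraph as a time-varying network. We then deduce the lower bound $s/2$ and show that it is tight. Finally, we consider small ranks.

### 3.1 Hyperedges as singular values

**Derivation of the network.** Fix integers $s\ge2$, $d\ge1$, and $C\ge3$. Let $H$ be an $s$-partite hypergraph with $\nu$ vertices and maximum degree at most $d$. We call its vertices *types*. Let $Q$ be the least power of two with $Q\ge d\nu$, and let $q=Q^C$.

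Assign a distinct point $x_h\in\mathbb F_q$ to each hyperedge $h$. For each type $e$, form a set $E_e\subseteq\mathbb F_q$ of size $d$ by padding $\{x_h:h\ni e\}$ with points used nowhere else. This takes at most $d\nu\le q$ points. Types in the same part have disjoint sets. Moreover, for $e_t\in T_t$,

$$
E_{e_1}\cap\dots\cap E_{e_s}\ne\emptyset\iff(e_1,\dots,e_s)\text{ is a hyperedge}.\tag{1}
$$

Identify the additive groups $\mathbb F_q^d$ and $\mathbb F_Q^{dC}$, and let

$$
S=\{(y,y^3,\dots,y^{2dC-1}):y\in\mathbb F_Q\},\qquad |S|=Q.
$$

This is a standard small-bias set in the sense of [14]. Weil's bound [11, Theorem 5.38] says that $\big|\sum_{y\in\mathbb F_Q}(-1)^{\operatorname{Tr}p(y)}\big|\le(\deg p-1)\sqrt Q$ for every polynomial $p$ over $\mathbb F_Q$ of odd degree. So every nontrivial additive character has average at most $\beta:=2dC/\sqrt Q$ in absolute value on $S$.

Let $P$ be the space of polynomials over $\mathbb F_q$ of degree less than $sd$, and let $N=|P|=q^{sd}$. Order each $E_e$ arbitrarily and define

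$$
D_e=\{g\in P:(g(x))_{x\in E_e}\in S\}.
$$

Evaluation at up to $sd$ distinct points is surjective, so every $D_e$ has size $D:=NQ/q^d$. Let $A_e$ be the doubly stochastic $P\times P$ matrix with $A_e(u,v)=\mathbf 1[v-u\in D_e]/D$. Let $J$ be the all-ones matrix.

**Lemma 3.1.** *Every type satisfies $\|A_e-J/N\|\le\beta$. If $(e_1,\dots,e_s)\in T_1\times\dots\times T_s$ is not a hyperedge, then $A_{e_1}\cdots A_{e_s}=J/N$.*

*Proof.* The additive characters $\chi$ of $P$ are an orthogonal eigenbasis for every $A_e$. The eigenvalue of $\chi$ is its average on $D_e$. This set is a union of cosets of the subspace $Z_e$ of polynomials vanishing on $E_e$. Thus the eigenvalue is zero unless $\chi$ is trivial on $Z_e$. In that case $\chi$ factors through evaluation on $E_e$, and the eigenvalue is a character average on $S$. This proves the first claim.

For the second claim, extend $\bigcup_tE_{e_t}$ to $sd$ points and take the Lagrange basis of $P$ at these points. By (1), each point lies outside some $E_{e_t}$, so its basis polynomial belongs to $Z_{e_t}$. Hence $\sum_tZ_{e_t}=P$. Only the trivial character can therefore have a nonzero eigenvalue in all $s$ factors. ∎

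To avoid parallel edges, let $D'_e$ consist of the elements of $D_e$ that belong to no other $D_{e'}$ from the same part. Each overlap $D_e\cap D_{e'}$ has size $DQ/q^d$, so

$$
|D_e\setminus D'_e|\le\nu DQ/q^d\le D/Q.\tag{2}
$$

The network has $s+1$ layers, each a copy of $P$. For $e\in T_t$, snapshot $t$ has a unit-weight edge *of type $e$* from $u$ to $v$ whenever $v-u\in D'_e$. There are $n=(s+1)q^{sd}$ nodes, and the construction takes polynomial time. Put $\Lambda=ND$ and $F=(D\nu)^{2s}$.

**Lemma 3.2.** *Fix $\eta\in(0,1)$. If $\nu$ is sufficiently large in terms of $s,d,C,\eta$, then for every rank $r$:*

1. *$\mathrm{OPT}_r(\Lambda\,\tau(H))\le F$.*
2. *Every intervention of cost at most $\Lambda(\tau(H)-\eta\nu)$ has $f_r\ge F\cdot\min\{r,q\}/Q^{3s+1}$.*

The proof is in Appendix A.1. It covers arbitrary fractional interventions, including those that treat edges of the same type differently.

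### 3.2 The lower bound and its tightness

Guruswami, Sachdeva, and Saket [6] showed that vertex cover in $j$-partite hypergraphs is UGC-hard to approximate below $j/2$. We need a bounded-degree version, which we derive in Appendix A.2.

**Lemma 3.3.** *Assume the UGC, and fix $j\ge3$ and $\alpha<j/2$. There are constants $d$ and $\eta\in(0,1)$ for which the following is NP-hard. Given a number $b$ and a $j$-partite hypergraph $H$ with $\nu$ vertices and maximum degree at most $d$, distinguish $\tau(H)\le b$ from $\tau(H)>\alpha b+\eta\nu$.*

**Theorem 3.4.** *Assume the UGC. Fix $s\ge3$, $\alpha<s/2$, and $\gamma\in(0,1]$. There is $c>0$ such that finding an $(\alpha,n^c)$-approximation is NP-hard. This holds on symmetric 0/1 snapshots and for every choice of rank with $n^\gamma\le r\le n$.*

*Proof.* Apply Lemma 3.2 to the instances of Lemma 3.3 with $j=s$, $C\ge(6s+4)/\gamma$, and $B=\Lambda b$. Instances of bounded size can be solved directly.

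If $\tau(H)\le b$, an $(\alpha,n^c)$-approximation has $f_r\le n^cF$. If $\tau(H)>\alpha b+\eta\nu$, every intervention of cost at most $\alpha B$ has

$$
f_r\ge Fq^\gamma/Q^{3s+1}\ge2Fq^{\gamma/2}.
$$

Since $n\le q^{sd+1}$, the choice $c=\gamma/(2sd+2)$ separates the two cases by a factor of two. ∎

The constant $s/2$ cannot be increased. This follows by applying Lovász's threshold rounding [12] to a convex relaxation.

**Proposition 3.5.** *Fix $s\ge2$ and a rational $\varepsilon>0$. A deterministic polynomial-time algorithm finds an $(\alpha,\rho)$-approximation with*

$$
\alpha=(1+\varepsilon)\,s/2,\qquad \rho=2(1+1/\varepsilon)^2\min\{r,n/r\}.
$$

*Proof.* Let $x_a\in[0,1]$ be the fraction removed from an edge $a$ of weight $w_a$. For a path $p$ of weight $w(p)$, write $x(p)=\sum_{a\in p}x_a$. Define

$$
Y(x)_{uv}=\sum_{p:u\to v}w(p)\max\{0,1-x(p)\}.
$$

Since $\prod_{a\in p}(1-x_a)\ge\max\{0,1-x(p)\}$, an optimal intervention $\mathcal M^*$ with fractions $x^*$ satisfies $Y(x^*)\le X(\mathcal M^*)$.

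Let $\|\cdot\|_\circ$ be the spectral norm if $r\le\sqrt n$, and the Frobenius norm otherwise. The entries of $Y$ are nonnegative and convex, so $\|Y(x)\|_\circ$ is convex. We minimize it subject to $\sum_aw_ax_a\le B$.

There are at most $n^{s+1}$ paths, so a linear program finds the least possible value $\mu$ of the largest entry of $Y(x)$. If $\mu=0$, its solution is optimal. Otherwise the minimum norm is at least $\mu$, and we run the ellipsoid method to additive error $\mu/3$. In either case we obtain a feasible $x$ with $\|Y(x)\|_\circ^2\le2\|X(\mathcal M^*)\|_\circ^2$.

Next we construct thresholds $\theta_1,\dots,\theta_s$, each uniform on $[0,2/s]$, whose sum is always $1$. Draw $U$ uniformly from $[0,1]$ and let $U'=(U+\frac12)\bmod1$. Use copies of the pair $(U,1-U)$, together with one triple $(U,U',\frac32-U-U')$ if $s$ is odd. Multiply all entries by $2/s$.

Delete an edge $a$ of snapshot $t$ if $(1+\varepsilon)x_a>\theta_t$, and leave it unchanged otherwise. The expected cost is at most $(1+\varepsilon)sB/2$. There are polynomially many outcomes as $U$ varies, and we take the cheapest one, $\mathcal M$.

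Every surviving path has $x(p)\le1/(1+\varepsilon)$. Hence $X(\mathcal M)\le(1+1/\varepsilon)Y(x)$. The claim follows from $\|X\|^2\le f_r\le r\|X\|^2$ in the spectral case, and from $\frac rn\|X\|_F^2\le f_r\le\|X\|_F^2$ in the Frobenius case. ∎

For $r=\Omega(n)$, the achievable ratio thus falls from a power of $n$ to a constant as the budget factor crosses $s/2$, assuming the UGC and $\mathrm P\ne\mathrm{NP}$.

### 3.3 Small ranks and node-level interventions

Lemma 3.2 needs many singular values. With large weights, a somewhat smaller budget factor can be ruled out at every rank, and against much weaker approximations.

**Theorem 3.6.** *Assume the UGC. Fix $s\ge6$, $\alpha<\lfloor s/3\rfloor$, and $c>0$. For every choice of rank, including $r=1$, finding an $(\alpha,2^{n^c})$-approximation is NP-hard on symmetric snapshots with integer weights written in binary.*

Li et al. [10, Section 5] also suggest intervening on nodes. We formalize this by choosing $z_{t,v}\in[0,1]$ for each node $v$ and time $t=0,\dots,s$, at cost $\sum_{t,v}z_{t,v}$. The product becomes

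$$
X=\Theta_0W^{(1)}\Theta_1\cdots W^{(s)}\Theta_s,\qquad\Theta_t=\operatorname{diag}(1-z_{t,v})_v.
$$

In this model the threshold is sharp at every rank.

**Theorem 3.7.** *Fix $s\ge2$ and consider node-level interventions, with weights written in binary. For $\alpha>(s+1)/2$, an $(\alpha,O(\min\{r,n/r\}))$-approximation can be found in polynomial time. Assuming the UGC, for $\alpha<(s+1)/2$ and every $c>0$, finding an $(\alpha,2^{n^c})$-approximation is NP-hard for every choice of rank.*

Both theorems are proved in Appendix A.3.

## 4 Related Work

For static networks, Tong et al. [20] introduced the edge centrality heuristic that [10] extends. Saha et al. [18] gave bicriteria approximations for reducing the spectral radius. For temporal networks, Ogura and Preciado [15] obtain tractable resource allocation problems under different cost models. Enright et al. [3] study edge deletion to limit temporal reachability. We know of no earlier sharp budget threshold for the objective of [10].

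The closest hardness result is due to Lee [9]. Under the UGC, he showed that cutting all paths shorter than $l$ in a directed graph is hard to approximate within $\Omega(l)$, which is optimal up to a constant factor. His reduction builds on dictatorship tests of Svensson [19] and of Guruswami and Lee [5]. Lemma A.1 below adapts their test to several shifts. Theorems 3.6 and 3.7 follow Lee's approach of combining such a test with an integrality gap, arranged here to give explicit constants.

Theorem 3.4 needs a different mechanism, because all paths in its instances have the same length and weight. That mechanism, given in Lemmas 3.1 and 3.2, is our main technical contribution.

For $s$-partite vertex cover, the factor $s/2$ is due to Lovász [12]. The matching integrality gap is due to Aharoni, Holzman, and Krivelevich [1], and the matching hardness to Guruswami, Sachdeva, and Saket [6]. Our use of expansion to preserve a combinatorial optimum under a lift is in the spirit of the sparse incomparability argument of Feder and Vardi [4].

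## 5 Conclusion

The guarantee of global optimality for static spectral intervention does not extend to time-varying networks. Under the UGC, the budget threshold for a constant-factor approximation at rank $\Omega(n)$ is exactly $s/2$, even without weights. With weights, a budget factor linear in $s$ is necessary at every rank. These are worst-case bounds, and they do not conflict with the empirical results of [10].

Two questions remain open. First, for edge interventions at $r=1$, our bounds $\lfloor s/3\rfloor$ and $s/2$ do not match. Second, the exponent $c$ in Theorem 3.4 is small, and we do not know the best ratio for budget factors between these two values.

## Appendix A. Complete Proofs

### A.1 Proof for the encoding

**Proof of Lemma 3.2.** Given an intervention, let $M_e$ be the $P\times P$ matrix of the remaining weights of type $e$, divided by $D$. Then $0\le M_e\le A_e$. The product vanishes outside the block from layer $0$ to layer $s$, and this block is

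$$
X=D^s\sum_{(e_1,\dots,e_s)\in T_1\times\dots\times T_s}M_{e_1}\cdots M_{e_s}.\tag{3}
$$

For part 1, delete all edges whose types belong to a minimum cover. This costs at most $\Lambda\tau(H)$ and removes every hyperedge term from (3). Lemma 3.1 gives $0\le X\le(D\nu)^sJ/N$. Hence $f_r\le\|X\|_F^2\le F$.

For part 2, define the loss of type $e$ by $L_e=\mathbf 1^\top(A_e-M_e)\mathbf 1/N$. By (2),

$$
\sum_eL_e\le\frac{\operatorname{cost}(\mathcal M)}{\Lambda}+\frac\nu Q\le\tau(H)-\eta\nu+1.\tag{4}
$$

For a hyperedge $h=(e_1,\dots,e_s)$, define its surviving mass by $m_h=\mathbf 1^\top M_{e_1}\cdots M_{e_s}\mathbf 1/N$. Let $\sigma=\eta/(4d)$.

*Step 1: some hyperedge has $m_h>\sigma^{s+1}$.* Suppose not. We will construct a cover of size less than $\tau(H)$.

For each hyperedge $h=(e_1,\dots,e_s)$, let $p_{h,t}=\mathbf 1^\top M_{e_1}\cdots M_{e_t}$. Define

$$
R_{h,t}=\{v\in P:p_{h,t}(v)\ge\sigma^t\}\quad(0\le t<s),\qquad R_{h,s}=\emptyset.
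$$

In particular, $R_{h,0}=P$. For $t\ge1$ we have

$$
p_{h,t}(v)\ge\sigma^{t-1}\sum_{u\in R_{h,t-1}}M_{e_t}(u,v).
$$

So the sum on the right is less than $\sigma$ whenever $p_{h,t}(v)<\sigma^t$. When $t=s$, at most $Nm_h/\sigma^s\le\sigma N$ columns $v$ violate this condition, and each has column sum at most $1$. Therefore, for every $1\le t\le s$,

$$
\sum_{u\in R_{h,t-1},\ v\notin R_{h,t}}M_{e_t}(u,v)\le2\sigma N.\tag{5}
$$

For $e\in T_t$, let

$$
K_e=\bigcup_{h\ni e}R_{h,t-1}\times(P\setminus R_{h,t}).
$$

By (5), the entries of $A_e$ in $K_e$ sum to at most $(L_e+2d\sigma)N$. Grouping the rows by their membership in the at most $d$ sets $R_{h,t-1}$ partitions $K_e$ into at most $2^d$ rectangles. By Lemma 3.1, the entries of $A_e$ in a rectangle $R\times R'$ sum to at least $|R||R'|/N-\beta N$. Consequently,

$$
|K_e|/N^2\le L_e+2d\sigma+2^d\beta.\tag{6}
$$

Choose $v_0,\dots,v_s\in P$ independently and uniformly. Select each type $e\in T_t$ for which $(v_{t-1},v_t)\in K_e$. The selected types always form a cover. Indeed, for each $h$ we have $v_0\in R_{h,0}$ and $v_s\notin R_{h,s}$, and the first $t$ with $v_t\notin R_{h,t}$ selects the $t$-th type of $h$.

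By (4) and (6), the expected size of this cover is at most

$$
\tau(H)-\eta\nu/2+1+2^d\beta\nu.
$$

Since $\beta\to0$ as $\nu\to\infty$, this is less than $\tau(H)$ for large $\nu$, a contradiction.

*Step 2: one surviving hyperedge makes the objective large.* Fix $h=(e_1,\dots,e_s)$ with $m_h>\sigma^{s+1}$. Define the $P\times\mathbb F_q$ matrix

$$
\Pi(v,a)=\sqrt{q/N}\cdot\mathbf 1[v(x_h)=a].
$$

Its columns are orthonormal. Let $Y=\Pi^\top M_{e_1}\cdots M_{e_s}\Pi$. The entries of $Y$ sum to $qm_h$.

An edge of type $e_t$ changes the value at $x_h$ by one of at most $Q$ amounts, because $x_h\in E_{e_t}$ and $|S|=Q$. Thus $Y$ has at most $qQ^s$ nonzero entries. By the Cauchy–Schwarz inequality,

$$
\|Y\|_F^2\ge qm_h^2/Q^s.
$$

By (3), $\Pi^\top X\Pi\ge D^sY\ge0$. This compression has $q$ singular values, each at most the corresponding singular value of $X$. Therefore

$$
f_r\ge\frac{\min\{r,q\}}q\,\|\Pi^\top X\Pi\|_F^2\ge\min\{r,q\}\,\frac{D^{2s}\sigma^{2s+2}}{Q^s}\ge F\,\frac{\min\{r,q\}}{Q^{3s+1}}.
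$$

The last step uses $\nu\le Q$ and, for large $\nu$, $Q\ge\sigma^{-2s-2}$. ∎

### A.2 Proof for the bounded-degree instances

We use three published results.

**Unique Games [8, Section 3].** An instance is a bipartite multigraph on $\mathcal A\cup\mathcal B$, regular on $\mathcal A$, with a permutation $\pi_{ab}$ of $[R]$ on each edge. A labeling $\phi$ satisfies an edge if $\pi_{ab}(\phi(a))=\phi(b)$. The UGC implies that for every $\zeta>0$ there is $R$ for which the following cases are NP-hard to distinguish.

- **Yes:** some labeling satisfies all edges incident to a set $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge(1-\zeta)|\mathcal A|$.
- **No:** every labeling satisfies at most a $\zeta$ fraction of the edges.

**Correlated spaces** ([13]; see [9, Theorem 2.1 and Lemma 3.2]). Let $\Omega$ be finite. Consider a distribution on $\Omega\times\Omega$ with uniform marginals whose support is a connected bipartite graph. For each $\varepsilon>0$ there are $\xi,\kappa>0$ and an integer $\Delta$ with the following property for all $R$. If $g:\Omega^R\to[0,1]$ has mean at least $\varepsilon$ and $\operatorname{Inf}_i^{\le\Delta}(g)\le\xi$ for all $i$, then $\mathbb E[g(z)g(z')]\ge\kappa$, where the pairs $(z_i,z'_i)$ are independent samples from the distribution.

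Here $\operatorname{Inf}_i^{\le\Delta}(g)$ is the sum of the squared norms of the Efron–Stein components of $g$ that contain $i$ and have degree at most $\Delta$. It is convex in $g$. For $[0,1]$-valued $g$, it is at most $1$ and its sum over $i$ is at most $\Delta$.

**Sparsification [2].** Given a weighted undirected graph on $m$ vertices and $\varepsilon\in(0,1)$, one can find in deterministic polynomial time a reweighted subgraph with $O(m/\varepsilon^2)$ edges that preserves the Laplacian quadratic form within a factor $1\pm\varepsilon$.

**Lemma A.1.** *Assume the UGC. Fix integers $j,k\ge2$ and $\varepsilon\in(0,1)$. Given directed graphs $(G_\delta)_{\delta\in\mathbb Z_k}$ on a common set $V$, with loops allowed and degrees bounded by a constant, it is NP-hard to distinguish these cases.*

- ***Yes:** There is $\ell:V\to\{0,\dots,k-1\}\cup\{*\}$ with at most $\varepsilon|V|$ stars such that every arc $(v,v')$ of $G_\delta$ with unstarred ends has $\ell(v')\equiv\ell(v)+\delta\pmod k$.*
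- ***No:** For every $U\subseteq V$ with $|U|\ge\varepsilon|V|$ and every sequence $\delta_1,\delta_2,\dots$ of at most $j$ shifts, $U$ contains a walk whose $t$-th arc belongs to $G_{\delta_t}$.*

*Proof.* Let $\varepsilon_1=\varepsilon/(2j)$. Let $\Omega=(\mathbb Z_k\times[w])\cup\{*\}$, with $w$ chosen so that $|\Omega|\ge2/\varepsilon$.

For each $\delta$, define a distribution $\omega_\delta$ on $\Omega^2$ as follows. Draw $(y,y')\in\mathbb Z_k\times[w]$ uniformly and form the pair $\big((y,y'),(y+\delta,y')\big)$. Then replace each member independently by $*$ with probability $1/|\Omega|$. The marginals are uniform and the support is connected. Take $\xi,\kappa,\Delta$ valid for all $\delta$ at mean $\varepsilon_1/2$. Start from a Unique Games instance with

$$
\zeta\le\min\{\varepsilon/2,\ \varepsilon_1\xi^2/(16\Delta)\}.
$$

Let $V=\mathcal A\times\Omega^R$. To define a distribution $\mu_\delta$ on $V^2$, draw $b\in\mathcal B$ proportionally to its degree. Draw two independent incident edges $(a,b)$ and $(a',b)$, and draw $(z,z')\sim\omega_\delta^{\otimes R}$. Output

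$$
\big((a,z\circ\pi_{ab}),\ (a',z'\circ\pi_{a'b})\big).
$$

The arcs of $G_\delta$ will be a subset of the support of $\mu_\delta$.

*The Yes case.* If $a\in\mathcal A'$ and $z_{\phi(a)}\ne*$, let $\ell(a,z)$ be the $\mathbb Z_k$-component of $z_{\phi(a)}$. Otherwise let $\ell(a,z)=*$. The fraction of stars is at most $\zeta+1/|\Omega|\le\varepsilon$. For a pair in the support with unstarred ends, the labels are read from $z_{\phi(b)}$ and $z'_{\phi(b)}$, so they differ by $\delta$.

*The No case.* Let $|U|\ge\varepsilon_1|V|$. Put $u_a(z)=\mathbf 1[(a,z)\in U]$ and $g_b(z)=\mathbb E_a\,u_a(z\circ\pi_{ab})$, averaging over the edges at $b$. Regularity on $\mathcal A$ implies that $g_b$ has mean at least $\varepsilon_1/2$ with probability at least $\varepsilon_1/2$ over $b$.

Call $b$ *influential* if $\operatorname{Inf}_i^{\le\Delta}(g_b)>\xi$ for some $i$, and label it with such an $i$. By convexity, at least a $\xi/2$ fraction of its edges satisfy $\operatorname{Inf}^{\le\Delta}_{\pi_{ab}^{-1}(i)}(u_a)\ge\xi/2$. Each $u_a$ has at most $2\Delta/\xi$ coordinates with low-degree influence this large. Label $a$ with a random one, if any exists.

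In expectation, this labeling satisfies at least a $\xi^2/(4\Delta)$ fraction of the edges at each influential $b$. So $b$ is influential with probability at most $4\Delta\zeta/\xi^2\le\varepsilon_1/4$. It follows that

$$
\mu_\delta(U\times U)=\mathbb E_b\,\mathbb E[g_b(z)g_b(z')]\ge\kappa':=\varepsilon_1\kappa/4.\tag{7}
$$

*Bounding the degrees.* View $\mu_\delta$ as a bipartite graph of total weight $1$ on two copies of $V$, with Laplacian form $\mathcal L$. Sparsify it with accuracy $\kappa'/4$. If $x$ and $y$ are the indicator vectors of the two copies of $U$, then

$$
\mu_\delta(U\times U)=\tfrac14\big(\mathcal L(x-y)-\mathcal L(x+y)\big).
$$

Both values of $\mathcal L$ are at most $4$, so sparsification changes this quantity by at most $\kappa'/2$. By (7), in the No case every $U$ of density at least $\varepsilon_1$ still contains an arc for each $\delta$.

The $k$ sparse graphs have at most $K_0|V|$ arcs in total, for a constant $K_0$. Remove all arcs at vertices of total degree above $2K_0/\varepsilon_1$, and call the resulting graphs $G_\delta$. There are at most $\varepsilon_1|V|$ such vertices. Hence, in the No case, every set of density at least $2\varepsilon_1=\varepsilon/j$ contains an arc of every $G_\delta$.

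*From arcs to walks.* Let $|U|\ge\varepsilon|V|$ and $U_0=U$. Let $U_t$ consist of the vertices of $U_{t-1}$ that have a $G_{\delta_t}$-predecessor in $U_{t-1}$. The set $U_{t-1}\setminus U_t$ contains no arc of $G_{\delta_t}$, so it has fewer than $\varepsilon|V|/j$ elements. The last set is therefore nonempty, and following predecessors from it gives the walk. ∎

**The base hypergraph.** We use the construction of [1]. Given $j\ge3$ and $\alpha<j/2$, choose an integer $m$ with

$$
jm-2>\alpha(2m+2),\tag{8}
$$

and put $k=jm$. The hypergraph $H_0$ has parts $I_1,\dots,I_j$, whose elements we call *items*. Each part has one item of each size $1,\dots,2m$ and $k$ items of size $0$. Write $|i|$ for the size of item $i$, and let $I=\bigcup_tI_t$. A tuple is a hyperedge if its total size is at least $k$.

We have $\tau(H_0)\ge k$. This is clear for a cover that contains all the zero items of some part. For any other cover, let $a_t$ be the largest size of an item of $I_t$ outside it. Then $\sum_ta_t<k$, so the cover has at least $\sum_t(2m-a_t)>k$ items.

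Apply Lemma A.1 with these $j,k$ and with $\varepsilon=|I|^{-j-1}$. Put $b=(2m+2)|V|$ and $\eta=1/|I|$. We record one consequence of each case.

**(Y)** *Declare each item either forward or backward. In the Yes case, $\ell$ can be chosen so that at most $b$ pairs $(i,v)\in I\times V$ are bad. A pair is bad if $\ell(v)=*$, or if $i$ is forward and $\ell(v)+|i|\ge k$, or if $i$ is backward and $\ell(v)-|i|<0$.*

To see this, add a common uniformly random residue modulo $k$ to all unstarred labels. This preserves the Yes property, and each unstarred pair is then bad with probability $|i|/k$. Since $\sum_i|i|/k=2m+1$, the expected number of bad pairs is at most $(2m+1+\varepsilon|I|)|V|\le b$.

**(N)** *If $K\subseteq I\times V$ has $|K|<(k-1)|V|$, there are a hyperedge $(i_1,\dots,i_j)$ of $H_0$ and a set $U\subseteq V$ with $|U|\ge\varepsilon|V|$ such that $K$ is disjoint from $\{i_1,\dots,i_j\}\times U$. In the No case, $U$ contains all the walks described in Lemma A.1.*

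Indeed, $H_0$ has at most $|I|^j$ hyperedges. If (N) failed, the set $\{i:(i,v)\in K\}$ would cover $H_0$ for all but $|I|^j\varepsilon|V|$ vertices $v$. This would give $|K|\ge k(1-1/|I|)|V|\ge(k-1)|V|$.

**Proof of Lemma 3.3.** Let $H$ have parts $T_t=I_t\times V$. Its hyperedges are the tuples $((i_t,v_t))_{t=1}^j$ such that $(i_1,\dots,i_j)$ is a hyperedge of $H_0$ and $(v_t,v_{t+1})\in G_{|i_t|}$ for all $t<j$. Its degree is bounded by a constant, and $\eta\nu=|V|$.

In the Yes case, declare all items forward. A hyperedge with no bad pair would satisfy $\ell(v_{t+1})=\ell(v_t)+|i_t|$ as integers, and also $\ell(v_j)+|i_j|<k$. Its total size would be less than $k$, which is impossible. So the bad pairs form a cover, and $\tau(H)\le b$.

In the No case, let $|K|<(k-1)|V|$ and apply (N). A walk in $U$ with shifts $|i_1|,\dots,|i_{j-1}|$ gives a hyperedge of $H$ that avoids $K$. By (8), $\tau(H)\ge(k-1)|V|>\alpha b+\eta\nu$. ∎

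### A.3 Proofs for small ranks

Both proofs use a large integer $\Gamma$, which does not affect the number of nodes. They also use the fact that, at every rank, $\sqrt{f_r}$ lies between the largest entry of the nonnegative matrix $X$ and the sum of its entries.

**Proof of Theorem 3.6.** Let $p=\lfloor s/3\rfloor$. Use the base hypergraph and the graphs $G_\delta$ above with $j=2p$, and set $B=b$.

The network consists of $p$ consecutive blocks of three snapshots. Block $a$ passes through the layers $V$, $I_{2a-1}\times V$, $I_{2a}\times V$, and $V$. Its edges are

$$
v\ \xrightarrow{\ 1\ }\ (i,v)\ \xrightarrow{\ \Gamma^{1+|i|+|i'|}\ }\ (i',v')\ \xrightarrow{\ 1\ }\ v'.
$$

All the unit edges are present, and the middle edge is present when $(v,v')\in G_{|i|+|i'|}$. The remaining $s-3p$ snapshots are perfect matchings of weight $\Gamma$ between further copies of $V$. The unit edges correspond bijectively to $I\times V$. A path whose items have total size $y$ has weight $\Gamma^{s-2p+y}$.

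In the Yes case, declare the odd parts forward and the even parts backward. Delete the unit edges of the bad pairs, at cost at most $B$. When a surviving path crosses a block, the integers $\ell(v)+|i|$ and $\ell(v')-|i'|$ both lie in $\{0,\dots,k-1\}$. They are congruent modulo $k$, so they are equal. The label therefore increases by $|i|+|i'|$ in each block, and the total size of the path is at most $k-1$. Hence

$$
\sqrt{\mathrm{OPT}_r(B)}\le n^{s+1}\,\Gamma^{s-2p+k-1}.
$$

In the No case, consider any intervention of cost at most $\alpha B$. Let $K$ be the set of unit edges whose remaining weight is below $\eta$. By (8) and $k\le|I|$,

$$
(1-\eta)|K|\le\alpha b<(k-2)|V|\le(1-\eta)(k-1)|V|.
$$

Apply (N), and take a walk in $U$ with shifts $|i_{2a-1}|+|i_{2a}|$ for $a=1,\dots,p$. It gives a path of total size at least $k$ that avoids $K$. If $\Gamma\ge2\alpha B$, every non-unit edge keeps at least half its weight. Hence

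$$
\sqrt{f_r}\ge(\eta/2)^s\,\Gamma^{s-2p+k}.
$$

Take $\Gamma=2^{n^{c'}}$ for an integer $c'>\max\{c,1\}$. The weights have polynomial bit length. For large $n$, we have $\Gamma\ge2\alpha B$, and the two bounds on the objective differ by a factor greater than $2\cdot2^{n^c}$. Finally, symmetrize the snapshots as in Section 2. ∎

**Proof of Theorem 3.7.** Each path meets one variable $z_{t,v}$ at each of the $s+1$ times. The proof of Proposition 3.5 therefore applies with unit costs and $s+1$ thresholds. This gives the algorithm.

For hardness, take the hypergraph $H$ from the proof of Lemma 3.3 with $j=s+1$, and set $B=b$. Its parts $T_1,\dots,T_{s+1}$ are the layers. Snapshot $t$ joins $(i,v)\in T_t$ to $(i',v')\in T_{t+1}$ when $(v,v')\in G_{|i|}$. This edge has weight $\Gamma^{|i|}$ if $t<s$, and $\Gamma^{|i|+|i'|}$ if $t=s$. The paths of weight at least $\Gamma^k$ are exactly the hyperedges of $H$, and all other paths weigh at most $\Gamma^{k-1}$. A node of $T_t$ affects the product only at time $t-1$.

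In the Yes case, removing the nodes of a minimum cover at those times gives $\sqrt{\mathrm{OPT}_r(B)}\le n^{s+1}\Gamma^{k-1}$.

In the No case, $\alpha b<\tau(H)-\eta\nu\le(1-\eta)\tau(H)$. So at cost at most $\alpha B$, the nodes reduced by more than $1-\eta$ at their times do not form a cover. Some hyperedge avoids them, which gives $\sqrt{f_r}\ge\eta^{s+1}\Gamma^k$. The same choice of $\Gamma$ as above separates the two cases. ∎
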